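# No test is more efficient than Wald's on average over directions

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate point null is often tested with a norm, which may be selected from the data. One measure of performance is the multiplicative distance, the multiple of an alternative at which the test reaches a target power. Its square is proportional to the required sample size. A good norm can reduce this sample size enormously in some directions, and we ask whether any choice can reduce it on average. In the Gaussian limit experiment, we show that the Wald test uniquely minimizes the average sample size among all tests, for every dimension, level and target power. At conventional error rates, every other test also has average relative efficiency below one. Both results follow from a stronger one: under an explicit distribution of alternatives, the power of the Wald test is stochastically larger than that of every other test. Finally, we find the exact exponential rate, in high dimension, for the fraction of directions in which a test, or a norm test, can save a given factor in sample size.

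## 1 Introduction

When many parameters are tested at once, the sample size a study needs depends on the direction in which the null fails. [Elder et al.] select among norm-based tests using one of two performance metrics. The first is the acceptance rate at an alternative. The second is the multiplicative distance, the factor by which an alternative must be scaled to give 80% power. Since the direction is unknown, it is natural to ask which test scores best when a metric is averaged over directions.

For the acceptance rate the answer is classical. [Wald] showed that the chi-square test maximizes average power on every sphere around the null, and [Isaacson] studied a related criterion based on the curvature of the power function at the null.

Less is known about the multiplicative distance. [Janssen] showed that such level points can be near the Neyman–Pearson ones in only finitely many orthogonal directions. [Pinelis, a,b] compared $\ell_p$ tests direction by direction. In high dimension, the efficiency of the $\ell_3$ test relative to the Wald test ranges from about 0.96 to infinity, which might suggest a net gain. [Kock and Preinerstorfer] combined Wald's theorem with concentration of measure to show that a fixed gain in power occurs only in a vanishing fraction of directions. These results do not decide whether gains can outweigh losses in a given dimension, and they do not give the exact rate at which gains become rare.

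In this article we address both questions. The main tool is a differential inequality that every power function satisfies and that the Wald test satisfies with equality. Section 2 describes the setting and three examples. Section 3 defines the comparison. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the appendix.

## 2 Working Examples

Let $\hat\psi$ be a regular estimator of $\psi\in\mathbb R^d$, $d\ge2$, with a normal limit and nonsingular asymptotic covariance $\Sigma$. Under $\psi=h/\sqrt n$, the vector $\sqrt n\,\Sigma^{-1/2}\hat\psi$ converges in law to
$$X=\theta+Z,\qquad Z\sim N(0,I_d),\qquad \theta=\Sigma^{-1/2}h.$$
We work in this limit experiment. A test of $H_0:\theta=0$ is a measurable map $\varphi:\mathbb R^d\to[0,1]$. Its power is $\pi_\varphi(\theta)=E\varphi(\theta+Z)$, and it has level $\alpha\in(0,1)$ if $\pi_\varphi(0)\le\alpha$.

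We write $|\cdot|$ for the Euclidean norm and $z_q=\Phi^{-1}(q)$. The Wald test is $\varphi_W=I\{|X|>R\}$, where $R^2$ is the $1-\alpha$ quantile of $\chi^2_d$. Its power is $\pi_W$.

### 2.1 Norm Tests

A norm test rejects when a given norm of $X$ exceeds its null $1-\alpha$ quantile. Tests based on the $\ell_p$ or sum of squares norms of $\sqrt n\hat\psi$ have this form for every $\Sigma$. By [Anderson], a test with a convex, centrally symmetric acceptance region has power that is nondecreasing along each ray from the origin.

### 2.2 Adaptive Norm Tests

The tests of [Elder et al.] reject when the smallest of several estimated performance metrics is small. Their limiting acceptance regions are also convex and centrally symmetric. In particular these tests are *even*, meaning that $\varphi(-x)=\varphi(x)$.

### 2.3 A One-Sided Test

The test $I\{X_1>z_{1-\alpha}\}$ is most powerful in one direction and is biased in half of all directions. Our results also cover tests of this kind.

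## 3 Comparing Tests Across Directions

Fix a target power $\beta\in(\alpha,1)$. The multiplicative distance of a level $\alpha$ test in the unit direction $v$ is
$$\Gamma_\varphi(v)=\sup\{s\ge0:\pi_\varphi(sv)<\beta\}\in(0,\infty].$$
By continuity, $\pi_\varphi(sv)\ge\beta$ for all $s\ge\Gamma_\varphi(v)$. When power is nondecreasing along the ray, $\Gamma_\varphi(v)$ is the first $s$ at which power $\beta$ is reached, as in [Elder et al.].

The Wald test has the same distance $r$ in every direction. The Neyman–Pearson lemma gives
$$\Gamma_\varphi(v)\ge\delta\equiv z_{1-\alpha}+z_\beta,\qquad r>\delta.$$
For fixed $\alpha$ and $\beta$, the central limit theorem for $|X|^2$ gives $R^2\sim d$ and $r^2\sim\delta\sqrt{2d}$ as $d\to\infty$.

Because $\theta$ is proportional to $\sqrt n$, the required sample size is proportional to $\Gamma_\varphi(v)^2$. The Pitman efficiency relative to the Wald test is therefore
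$$\mathrm{ARE}_\varphi(v)=r^2/\Gamma_\varphi(v)^2.$$
We average over a direction $V$ that is uniform on the unit sphere. In the original coordinates, this is the direction of a draw from $N(0,\Sigma)$.

Wald's theorem compares tests at a fixed distance, whereas $\Gamma_\varphi$ compares them at a fixed power. Combined with Markov's inequality, it yields only $\Pr(\Gamma_\varphi(V)\le s)\le\pi_W(sv)/\beta$. This is compatible with $\Gamma_\varphi<r$ in almost every direction.

### 3.1 A distribution of alternatives

Our comparison uses an alternative whose length is also random. With $(a)_j$ denoting the rising factorial, let
$$\Lambda_k(x)=\sum_{j\ge0}\frac{x^{2j}}{4^j\,j!\,(k/2)_j},\qquad H(s)=\Lambda_d(Rs)=E\,e^{RsV_1}.$$
On $[0,\infty)$ the function $H$ increases from $1$ to $\infty$. Define
$$\Theta=SV,\qquad \Pr(S>s)=1/H(s),$$
with $S$ independent of $V$. The law of $\Theta$ depends on $d$ and $\alpha$ but not on $\beta$.

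## 4 Theoretical Results

### 4.1 Stochastic dominance of power

**Theorem 1.** *For every level $\alpha$ test $\varphi$ and every $\beta\in(\alpha,1)$,*
$$\Pr\big(\pi_\varphi(\Theta)\ge\beta\big)\le\Pr\big(\pi_W(\Theta)\ge\beta\big)=1/H(r).$$
*If equality holds for one $\beta$, then $\varphi=\varphi_W$ almost everywhere.*

Under $\Theta$, the Wald test thus maximizes the expectation of every bounded increasing function of power. The tail of $S$ has exponential rate $R$, since $H(s)/H(s+u)\to e^{-Ru}$ as $s\to\infty$. Lemma 8 shows that the theorem fails for every larger rate.

### 4.2 Average sample size and average efficiency

For $k>0$, consider the condition
$$H(r)/H(\delta)\ge(r/\delta)^{2k+2}.\tag{1}$$
It involves only $d$, $\alpha$, $\beta$ and $k$.

**Theorem 2.** *Let $\varphi$ be a level $\alpha$ test that is not almost everywhere equal to $\varphi_W$.*

*(a) For all $d$, $\alpha$ and $\beta$,*
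$$E\big[\Gamma_\varphi(V)^2\big]>r^2,\qquad \Pr\big(\mathrm{ARE}_\varphi(V)\ge a\big)\le\frac{H(r/\sqrt a)}{H(r)}\quad\text{for } a>1.$$

*(b) If (1) holds, then $E[\mathrm{ARE}_\varphi(V)^k]<1$.*

*(c) If $\alpha\le0.05$ and $\beta\ge0.65$, then (1) holds with $k=1$ for every $d\ge2$, so that*
$$E\big[\mathrm{ARE}_\varphi(V)\big]<1.$$
*For any fixed $\alpha<\beta$ and $\eta\in(0,1)$, condition (1) holds for all $k\le(1-\eta)\,\delta\sqrt{2d}/\log d$ once $d$ is large.*

The bound on average efficiency is much stronger than the bound on average sample size. A direction in which a test is useless costs only one unit of efficiency, while a favorable direction can contribute order $\sqrt d$ units.

Some condition is needed in (b). The test of Section 2.3 has average efficiency $r^2/(2d\delta^2)$. As $\beta\downarrow\alpha$, both $r^2$ and $\delta$ are of order $\beta-\alpha$, so this average diverges.

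### 4.3 The fraction of directions with a gain

Fix $a>1$ and put $\sigma=\delta/a$. Let $p_{1,d}$ be the supremum of $\Pr(\mathrm{ARE}_\varphi(V)\ge a)$ over all level $\alpha$ tests. Let $p_{2,d}$ be the supremum over norm tests.

The rates are determined by a problem in two dimensions with null distribution $N(0,I_2)$. Let $b_1(\mu)$ be the largest power at level $\alpha$ against $N((\mu,\sigma),I_2)$. Let $b_2(\mu)$ be the largest power against the equal mixture of $N((\pm\mu,\sigma),I_2)$. Each equation $b_j(\mu)=\beta$ has a unique positive solution $\mu_j$, and $\mu_2>\mu_1=\sqrt{\delta^2-\sigma^2}$.

**Theorem 3.** *For fixed $\alpha<\beta$ and $a>1$,*
$$\lim_{d\to\infty}\frac{-\log p_{1,d}}{\sqrt d}=\frac{\delta}{\sqrt8}\Big(a-\frac1a\Big),\qquad \lim_{d\to\infty}\frac{-\log p_{2,d}}{\sqrt d}=\frac{a\,\mu_2^2}{\sqrt8\,\delta}.$$
*The second limit is unchanged if the supremum is taken over all even level $\alpha$ tests, which include the adaptive tests of Section 2.2.*

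For example, take $\alpha=0.05$ and $\beta=0.8$. The largest fraction of directions in which any test halves the sample size is $\exp\{-(c+o(1))\sqrt d\}$ with $c\approx1.32$. Proposition 5.2 of [Kock and Preinerstorfer] gives an upper bound of this form with $c\approx0.06$.

Theorem 3 also shows that the range of moments in Theorem 2(c) is optimal up to a factor of order $\log d$. Indeed, $\sup_\varphi E[\mathrm{ARE}_\varphi(V)^k]\ge a^kp_{1,d}$. If $k\ge(1+\eta)\delta\sqrt{d/2}$, the right side diverges for a fixed $a$ close enough to one.

## 5 Discussion

Selecting a norm moves efficiency from some directions to others. At conventional error rates it always lowers the average unless the result is the Wald test. This holds for any collection of norms and any selection rule, since the whole procedure is one level $\alpha$ test.

The result does not argue against adaptive tests. It shows that their benefit must come from knowledge that some directions, such as sparse ones, are more plausible than they would be under $N(0,\Sigma)$. Theorems 2 and 3 quantify how small the favored set has to be.

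Our statements concern the limit experiment, so the sample size tends to infinity before the dimension does. We have also not determined whether average efficiency is at most one for norm tests at those error rates where (1) fails for $k=1$. The counterexample in Section 4.2 is not a norm test.

## 6 Appendix

We first bound the Laplacian of a transformed power function and then convert this into a bound on its level sets. This order of argument follows [Nicola and Tilli], who treat the short-time Fourier transform using isoperimetry. Here the conversion uses Brownian motion. Bounding derivatives of power through the Neyman–Pearson lemma is classical; see [Isaacson].

Let $f_k(x,\lambda)$ be the density of the $\chi^2_k$ distribution with noncentrality $\lambda$, and let $\bar F(x,\lambda)=\int_x^\infty f_d(y,\lambda)\,dy$. The Poisson mixture representation gives
$$\partial_\lambda\bar F=f_{d+2},\qquad 2\partial_\lambda f_k=f_{k+2}-f_k,\qquad 2\partial_xf_{k+2}=f_k-f_{k+2},\tag{2}$$
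$$f_k(x,\lambda)=f_k(x,0)\,e^{-\lambda/2}\Lambda_k(\sqrt{\lambda x}),\qquad f_{k+2}(x,0)=\tfrac xk f_k(x,0).\tag{3}$$
For $\lambda>0$ we also have $f_k=\frac12e^{-(x+\lambda)/2}(x/\lambda)^{k/4-1/2}I_{k/2-1}(\sqrt{\lambda x})$, where $I_\nu$ is the modified Bessel function. The Turán inequality of [Thiruvenkatachar and Nanjundiah] states that $I_\nu(y)^2>I_{\nu-1}(y)I_{\nu+1}(y)$ for $\nu,y>0$. Hence, for $x,\lambda>0$,
$$f_{d+2}^2>f_d\,f_{d+4}.\tag{4}$$

For $t\in(0,1)$ and $\lambda\ge0$, let $x_t(\lambda)$ solve $\bar F(x,\lambda)=t$. With $|b|^2=\lambda$, define
$$c_t(\lambda)=2f_{d+2}(x_t(\lambda),\lambda),\qquad K_t(\lambda)=E\big[(|Z+b|^2-d-\lambda)\,I\{|Z+b|^2>x_t(\lambda)\}\big].$$

**Lemma 4.** *Let $\pi$ be the power function of a test $\varphi$, and suppose $\pi(\theta)=t\in(0,1)$. For every $\lambda\ge0$,*
$$\Delta\pi(\theta)+\frac{|\nabla\pi(\theta)|^2}{c_t(\lambda)}\le K_t(\lambda)-\lambda c_t(\lambda).\tag{5}$$
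*Equality holds if $\varphi=\varphi_W$ and $\lambda=|\theta|^2$. If equality holds with $\theta=0$, $t=\alpha$ and $\lambda=0$, then $\varphi=\varphi_W$ almost everywhere.*

*Proof.* Implicit differentiation gives $x_t'=f_{d+2}/f_d$. By (2) and (4), for $\lambda>0$,
$$c_t'=f_{d+4}-f_{d+2}+(f_d-f_{d+2})\frac{f_{d+2}}{f_d}=f_{d+4}-\frac{f_{d+2}^2}{f_d}<0.$$
Next write
$$K_t(\lambda)=\int_x^\infty\bar F(y,\lambda)\,dy+(x-d-\lambda)t\quad\text{at }x=x_t(\lambda).$$
The partial derivative in $x$ vanishes there, so (2) gives
$$K_t'(\lambda)=\int_{x_t(\lambda)}^\infty(f_{d+2}-f_d)\,dy=c_t(\lambda).$$
Thus $K_t$ is strictly concave.

Differentiating the Gaussian density shows that $\nabla\pi(\theta)=E[Z\varphi(\theta+Z)]$ and $\Delta\pi(\theta)=E[(|Z|^2-d)\varphi(\theta+Z)]$. For any $b\in\mathbb R^d$, the Neyman–Pearson lemma and then concavity give
$$\begin{aligned}\Delta\pi+2\langle b,\nabla\pi\rangle&=E\big[(|Z+b|^2-d-|b|^2)\,\varphi(\theta+Z)\big]\\&\le K_t(|b|^2)\\&\le K_t(\lambda)+c_t(\lambda)(|b|^2-\lambda).\end{aligned}$$
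The choice $b=\nabla\pi(\theta)/c_t(\lambda)$ yields (5).

For the Wald test with $\lambda=|\theta|^2$, we have $x_t(\lambda)=R^2$ and $\nabla\pi_W(\theta)=c_t(\lambda)\theta$. Then $b=\theta$ and both inequalities are equalities.

Finally, suppose equality holds with $\theta=0$, $t=\alpha$ and $\lambda=0$. Strict concavity forces $b=0$. Uniqueness in the Neyman–Pearson lemma then gives $\varphi=\varphi_W$ almost everywhere. □

A change of scale removes the gradient term from (5) and makes the inequality linear.

**Lemma 5.** *There is a strictly increasing $C^2$ function $\Psi:(0,1)\to(0,\infty)$ with $\Psi(\pi_W(\theta))=H(|\theta|)$ and the following property. For every test with $0<\pi_\varphi<1$, the function $M=\Psi\circ\pi_\varphi$ satisfies*
$$\Delta M\le R^2M\quad\text{on }\mathbb R^d.$$
*If $\pi_\varphi(0)=\alpha$ and equality holds at the origin, then $\varphi=\varphi_W$ almost everywhere.*

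*Proof.* For $t\ge\alpha$, let $\lambda_t$ solve $\bar F(R^2,\lambda_t)=t$. For $t<\alpha$, put $\lambda_t=0$. The function $g(t)=c_t(\lambda_t)$ is positive and continuous. Define $\Psi$ by
$$\Psi''=\Psi'/g,\qquad\Psi(\alpha)=1,\qquad\Psi'(\alpha)=\frac{R^2}{d\,g(\alpha)}.$$
Then $\Psi'>0$. At a point where $\pi_\varphi=t$, Lemma 4 gives
$$\Delta M=\Psi'(t)\Big(\Delta\pi_\varphi+\frac{|\nabla\pi_\varphi|^2}{g(t)}\Big)\le J(t)\equiv\Psi'(t)\big(K_t(\lambda_t)-\lambda_tg(t)\big),$$
with equality for the Wald test. It remains to compare $J$ with $R^2\Psi$.

**The case $t\ge\alpha$.** Let $w(s)=\bar F(R^2,s^2)$ be the Wald power at distance $s$. By (2) and (3),
$$w'(s)=s\,g(w(s))=s\,g(\alpha)\,e^{-s^2/2}\Lambda_{d+2}(Rs).$$
The first equality shows that $\log\Psi'(w(s))$ has derivative $s$, so $\Psi'(w(s))=\Psi'(\alpha)e^{s^2/2}$. Since $\Lambda_d'(x)=(x/d)\Lambda_{d+2}(x)$,
$$(\Psi\circ w)'(s)=\frac{R^2s}{d}\Lambda_{d+2}(Rs)=H'(s).$$
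Both $\Psi\circ w$ and $H$ equal one at zero, so $\Psi(\pi_W(\theta))=H(|\theta|)=Ee^{R\langle\theta,V\rangle}$. The Laplacian of this function is $R^2$ times the function. Therefore $J=R^2\Psi$ on $[\alpha,1)$.

**The case $t<\alpha$.** Let $x=x_t(0)>R^2$. By (2) and (3),
$$K_t(0)=d\int_x^\infty(f_{d+2}-f_d)\,dy=d\,g(t),\qquad g'(t)=-\frac{f_d-f_{d+2}}{f_d}=\frac xd-1.$$
Thus $J=d\,\Psi'g$, and
$$J'=d\,\Psi'(1+g')=x\Psi'>R^2\Psi'.$$
Since $J(\alpha)=R^2\Psi(\alpha)$, we obtain $R^2\Psi>J>0$ on $(0,\alpha)$. This also shows that $\Psi$ is positive.

The equality statement follows from that of Lemma 4. □

The next lemma explains the choice of $\Theta$. Let $B$ be standard Brownian motion in $\mathbb R^d$ started at the origin.

**Lemma 6.** *Let $A$ be a closed set and let $\tau$ be its hitting time. Then $\Pr(\Theta\in A)\le E\,e^{-R^2\tau/2}$.*

*Proof.* Let $\tau_s$ be the hitting time of the sphere of radius $s$, and put $Y_t=e^{-R^2t/2}H(|B_t|)$. By Itô's formula, $Y$ stopped at $\tau_s$ is a bounded martingale with mean one.

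By rotation invariance, $B_{\tau_s}$ is uniform on that sphere and independent of $\tau_s$, and hence of $Y_{\tau_s}$. Moreover $B_{\tau_s}\in A$ implies $\tau\le\tau_s$. Optional stopping gives
$$\begin{aligned}\Pr(sV\in A)&=E\big[Y_{\tau_s}I\{B_{\tau_s}\in A\}\big]\le E\big[Y_{\tau_s}I\{\tau\le\tau_s\}\big]\\&=E\big[Y_\tau I\{\tau\le\tau_s\}\big]\le E\big[Y_\tau I\{\tau<\infty,\ |B_\tau|\le s\}\big].\end{aligned}$$
Integrate over the law of $S$. Since $\Pr(S\ge y)=1/H(y)$, the right side becomes
$$E\Big[\frac{Y_\tau}{H(|B_\tau|)}I\{\tau<\infty\}\Big]=E\,e^{-R^2\tau/2}.\qquad\square$$

### 6.1 Proof of Theorem 1 (Stochastic Dominance)

*Proof.* If $\varphi=0$ almost everywhere, the inequality is strict. Otherwise $0<\pi_\varphi<1$, and we let $M=\Psi\circ\pi_\varphi$. Then $M(0)\le1$ and
$$A\equiv\{\pi_\varphi\ge\beta\}=\{M\ge H(r)\}.$$
Let $\tau$ be the hitting time of $A$. It is positive because $A$ is closed and excludes the origin.

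Apply Itô's formula to $e^{-R^2t/2}M(B_t)$ up to time $\tau\wedge\tau_n\wedge n$, and let $n\to\infty$. Both $M$ and $R^2M-\Delta M$ are nonnegative by Lemma 5. Fatou's lemma and monotone convergence therefore give
$$H(r)\,Ee^{-R^2\tau/2}+\frac12E\int_0^\tau e^{-R^2t/2}(R^2M-\Delta M)(B_t)\,dt\le M(0)\le1.$$
By Lemma 6, $\Pr(\Theta\in A)\le1/H(r)=\Pr(S\ge r)$, which is the claim.

If equality holds, then $M(0)=1$ and the integral vanishes. Hence $\pi_\varphi(0)=\alpha$ and, by continuity, $\Delta M(0)=R^2M(0)$. Lemma 5 gives $\varphi=\varphi_W$ almost everywhere. □

### 6.2 Proof of Theorem 2 (Sample Size and Efficiency)

*Proof.* Write $\Gamma=\Gamma_\varphi(V)$ and $G(s)=H(r)/H(s)$, with $G(\infty)=0$. The event $S\ge\Gamma$ implies $\pi_\varphi(\Theta)\ge\beta$ and has probability $E[1/H(\Gamma)]$. Theorem 1 therefore gives
$$E\,G(\Gamma)<1.\tag{6}$$
The tail bound in (a) follows by Markov's inequality.

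Let $m(s)=sH'(s)/H(s)$ and $\omega(s)=G(s)m(s)/m(r)$. For $q\ne0$,
$$\frac{(s/r)^q-1}{q}-\frac{1-G(s)}{m(r)}=\int_r^s\big\{(u/r)^q-\omega(u)\big\}\frac{du}u.$$
Suppose that
$$G(u)\ge(u/r)^{q-2}\ \text{ on }[\delta,r],\qquad G(u)\le(u/r)^{q-2}\ \text{ on }[r,\infty).\tag{7}$$
By Lemma 7, $m(u)/u^2$ is nonincreasing. Hence $\omega(u)\ge(u/r)^q$ on $[\delta,r]$, and the reverse inequality holds on $[r,\infty)$. The integral is then nonnegative for every $s\in[\delta,\infty]$. Since $\Gamma\ge\delta$, (6) implies
$$E\Big[\frac{(\Gamma/r)^q-1}{q}\Big]>0.$$

**Part (a).** For $q=2$, (7) holds because $G$ is decreasing and $G(r)=1$.

**Part (b).** Take $q=-2k$. Since $m$ is nondecreasing by Lemma 7, the function $\log G(u)+(2k+2)\log(u/r)$ is concave in $\log u$. It vanishes at $r$ and is nonnegative at $\delta<r$ by (1). It is therefore nonnegative on $[\delta,r]$ and nonpositive beyond $r$, which is (7).

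**Part (c).** Suppose $R^2\delta^2\ge4(d+4)$. Lemma 7 gives $m(\delta)\{m(\delta)+d\}\ge4(4+d)$, so $m\ge4$ on $[\delta,r]$. Integrating $m(u)/u$ over this interval gives (1) with $k=1$.

Let $\kappa_d$ be the 0.95 quantile of $\chi^2_d$. If $x\ge d$, then
$$\Pr(\chi^2_{d+2}>x+2)-\Pr(\chi^2_d>x)=2f_{d+2}(x,0)-\int_x^{x+2}f_{d+2}(y,0)\,dy\ge0,$$
because $f_{d+2}(\cdot,0)$ decreases beyond $d$. Starting from $\kappa_2>5.99$ and $\kappa_3>7.81$, induction gives $\kappa_d>d+3.99$ for all $d\ge2$. If $\alpha\le0.05$ and $\beta\ge0.65$, then $\delta>2.03$, and so
$$R^2\delta^2>4.12(d+3.99)>4(d+4).$$

Finally, fix $\alpha$ and $\beta$ and let $d\to\infty$. Lemma 7 shows that $m(s)\sim R^2s^2/d$ uniformly on $(0,r]$. Hence
$$\log\frac{H(r)}{H(\delta)}\sim\frac{\delta\sqrt{2d}}2,\qquad\log\frac{r^2}{\delta^2}\sim\frac{\log d}2,$$
which gives the stated range of $k$. □

### 6.3 Proof of Theorem 3 (Exact Rates)

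As in [Kock and Preinerstorfer], the upper bound uses concentration on the sphere. The exact constant comes from controlling power on a whole ball around a typical alternative. We use Lévy's inequality in the following form [Milman and Schechtman]: if $\Pr(V\in C)\ge1/2$, then
$$\Pr(\operatorname{dist}(V,C)\ge t)\le2e^{-(d-2)t^2/2}.$$

*Proof.* **The two-dimensional problem.** Let $h_1(y)=y$ and $h_2(y)=\log\cosh y$. Given an observation $(\xi,\zeta)$, the test attaining $b_j(\mu)$ rejects for large values of $h_j(\mu\xi)+\sigma\zeta$. For $\mu>0$, its power at mean $(\nu,\sigma)$ is strictly increasing in $\nu\ge0$ and equals $b_j(\mu)$ at $\nu=\mu$. Thus $b_j$ is strictly increasing.

Each $b_j$ is also continuous, satisfies $b_j(0)<\beta$ because $\sigma<\delta$, and tends to one. So $\mu_j$ is well defined. The formula for $\mu_1$ follows from $b_1(\mu)=\Phi(\sqrt{\mu^2+\sigma^2}-z_{1-\alpha})$. Uniqueness of the most powerful test gives $b_2(\mu)<b_1(\mu)$ for $\mu>0$, so $\mu_2>\mu_1$.

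Put $s=r/\sqrt a$ and $\epsilon=s/\sqrt d$, so that $s^2\sim\sigma\sqrt{2d}$ and $\epsilon\to0$. Both limits in the theorem amount to
$$-\log p_{j,d}\sim\frac{d\mu_j^2}{2s^2}.$$

**Upper bound.** Fix $0<\mu<\mu_j$. Let $\pi$ be the power of a level $\alpha$ test, assumed even if $j=2$. Set $\bar\pi(u)=E\pi(\epsilon Z+u)$, which is the power against $N(u,(1+\epsilon^2)I_d)$. We first show that, uniformly over such tests,
$$\sup_{|u|\le\mu}\bar\pi(u)\le b_j(\mu)+o(1).\tag{8}$$

By rotating and passing to a subsequence, it suffices to consider $u=\nu_de_1$ with $\nu_d\to\nu\in[0,\mu]$. Let $U=(|X|^2-d)/\sqrt{2d}$. Under the null, $(X_1,U)$ converges in law to $N(0,I_2)$, and the log likelihood ratio is
$$\frac{\epsilon^2|X|^2+2\nu_dX_1-\nu_d^2}{2(1+\epsilon^2)}-\frac d2\log(1+\epsilon^2)=\nu X_1+\sigma U-\frac{\nu^2+\sigma^2}2+o_p(1).$$
If $j=2$, then $\bar\pi(u)$ is also the power against the equal mixture over $\pm u$, and we use the likelihood ratio of that mixture.

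In either case the likelihood ratio $L_d$ converges in law to its counterpart $L$ in the two-dimensional problem, and both have mean one. Let $c$ be the null $1-\alpha$ quantile of $L$. Then
$$\bar\pi(u)\le c\alpha+E(L_d-c)_+=c\alpha+1-E\min(L_d,c)\longrightarrow c\alpha+E(L-c)_+=b_j(\nu).$$
This proves (8).

Next we compare $\pi(sV+u)$ with $\bar\pi(u)$. Parseval's identity for the Hermite expansion of $\varphi(\theta+\cdot)$ gives
$$\sum_{l\ge0}\frac{\|\nabla^l\pi(\theta)\|^2}{l!}=E\varphi(\theta+Z)^2\le1,$$
where $\|\cdot\|$ is the Hilbert–Schmidt norm. Applying the Gaussian Poincaré inequality to each entry yields
$$E\|\nabla^l\pi(\epsilon Z)-E\nabla^l\pi(\epsilon Z)\|^2\le\epsilon^2(l+1)!.$$
The function $\pi$ is entire, so Taylor expansion in $u$ gives
$$E\sup_{|u|\le\mu}|\pi(\epsilon Z+u)-\bar\pi(u)|\le\epsilon\sum_{l\ge0}\frac{\mu^l\sqrt{(l+1)!}}{l!}=O(\epsilon).$$
Take $V=Z/|Z|$. Then $E|sV-\epsilon Z|=\epsilon E\big||Z|-\sqrt d\big|\le\sqrt2\,\epsilon$. Since $|\nabla\pi|\le1$, the $O(\epsilon)$ bound also holds with $sV$ in place of $\epsilon Z$.

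Because $b_j(\mu)<\beta$, (8) and Markov's inequality show that
$$C=\Big\{v:\sup_{|u|\le\mu}\pi(sv+u)<\beta\Big\}$$
has probability at least $1/2$ for large $d$, uniformly over tests. If $\mathrm{ARE}_\varphi(v)\ge a$, then $\pi(sv)\ge\beta$, so $\operatorname{dist}(v,C)\ge\mu/s$. By Lévy's inequality these directions have probability at most $2\exp\{-(d-2)\mu^2/(2s^2)\}$. Let $\mu\uparrow\mu_j$.

**Lower bound.** Fix $\mu'>\mu>\mu_j$. Consider the test that rejects when $h_j(\mu X_1)+\sigma U$ exceeds its null $1-\alpha$ quantile.

For $j=2$, this statistic is even, convex and tends to infinity with $|X|$. The acceptance region is therefore the unit ball of a norm, and power is nondecreasing along rays. For $j=1$, the acceptance region is a Euclidean ball centered on the negative first axis. Power is then increasing along every ray with $v_1>0$.

Suppose $\theta=sv$ and $sv_1\to\nu\in[\mu,\mu']$. Then $(X_1,U)$ converges in law to $N((\nu,\sigma),I_2)$, and the critical value converges to that of the two-dimensional test. The limiting power is at least $b_j(\mu)>\beta$. By a subsequence argument, for large $d$ every $v$ with $sv_1\in[\mu,\mu']$ has $\Gamma_\varphi(v)\le s$, that is, $\mathrm{ARE}_\varphi(v)\ge a$.

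The density of $V_1$ is $(1-y^2)^{(d-3)/2}$ times a constant of order $\sqrt d$. These directions thus have probability at least $\exp\{-(1+o(1))d\mu'^2/(2s^2)\}$. Let $\mu'\downarrow\mu_j$. □

### 6.4 Two short lemmas

**Lemma 7.** *The function $m(s)=sH'(s)/H(s)$ is nondecreasing, $m(s)/s^2$ is nonincreasing, and*
$$\frac{R^2s^2}{d+m(s)}\le m(s)\le\frac{R^2s^2}d.$$

*Proof.* Write $H(s)=\sum_ja_js^{2j}$, so that $2(j+1)a_{j+1}=R^2a_j/(d+2j)$. Let $N$ take the value $j$ with probability $a_js^{2j}/H(s)$. Then
$$m(s)=2EN=R^2s^2\,E\frac1{d+2N}.$$
The law of $N$ has monotone likelihood ratio in $s$, which gives both monotonicity claims. The upper bound follows from $N\ge0$, and the lower bound from Jensen's inequality. □

**Lemma 8.** *Let $S'\ge0$ be independent of $V$. Suppose that for some $\kappa>R$ and every $u$, $\Pr(S'>s+u)/\Pr(S'>s)\to e^{-\kappa u}$ as $s\to\infty$. Then the inequality of Theorem 1, with $S'V$ in place of $\Theta$, fails for some level $\alpha$ test and all $\beta$ close to one.*

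*Proof.* Accept on the ball with center $\epsilon e_1$ and radius $R_\epsilon=\sqrt{x_\alpha(\epsilon^2)}$. This test has level $\alpha$. Since $x_\alpha'(0)=R^2/d$,
$$R_\epsilon=R+R\epsilon^2/(2d)+O(\epsilon^4).$$
Its power is at least $\beta$ exactly when $|\theta-\epsilon e_1|\ge r_\epsilon$, for some radius $r_\epsilon$.

At a large distance $s$ from the center, the acceptance probability is $\exp\{-(s-R_\epsilon)^2/2+O(\log s)\}$. To see this, compare the acceptance region with a tangent half-space and with an inscribed ball of radius $1/s$. The same estimate holds for the Wald test, so $r_\epsilon-r\to R_\epsilon-R$ as $\beta\uparrow1$. Hence $\Gamma_\varphi(v)-r\to\epsilon v_1+R_\epsilon-R$ uniformly in $v$.

The assumed convergence of tail ratios is locally uniform by monotonicity. The ratio of the two probabilities in Theorem 1 therefore tends to
$$\Lambda_d(\kappa\epsilon)\,e^{-\kappa(R_\epsilon-R)}=1+\frac{\kappa(\kappa-R)}{2d}\epsilon^2+O(\epsilon^4).$$
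This exceeds one for small $\epsilon>0$. □
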